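# How Far Can You Zip? The Depth Limit of Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks can be "zipped" into a shared trunk by averaging similar features, but in practice the zip has to stop partway. In this paper, we ask how many layers can be zipped, and find a sharp answer for random normalized ReLU networks of width $h$ on $m$-dimensional data. If each original feature is recovered from at most $s$ merged features, the limit is

$$\ell^*=\kappa\log(s\log h),\qquad \kappa=\frac{2}{m\log\frac{\pi}{\pi-1}}.$$

The error can be made to vanish below $(1-\varepsilon)\ell^*$. Above $(1+\varepsilon)\ell^*$ it is bounded away from zero, **even if the trunk is retrained**. Feature matching is the case $s=1$. Greedy matching reaches depth $\kappa\log\log h$ with no redundancy assumption, and past that depth no matching is better than discarding one model. A least-squares unmerge matrix instead reaches $\kappa\log h$, **exponentially deeper**, and no merge with a linear unmerge does better.

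## 1 Introduction

Model merging aims to do the work of several networks at the cost of one. ZipIt! (Stoica et al., 2024) brought this idea to models with different initializations and different tasks. It pairs features within and across the models, averages each pair, and restores the original feature spaces with an *unmerge matrix*. Its best results come from *partial zipping*, in which only the first few layers are shared.

The experiments in that paper show that features become harder to match with depth, that width helps, and that optimal matching barely improves on greedy matching. Its theory covers one hidden layer and gains over permutations only when some neurons are exactly removable. This leaves a basic question about partial zipping: *at a given width, how many layers can be zipped, and what sets the limit?*

First, we show that the zip operation works in deep networks without assuming any redundancy. However, the depth it reaches is only doubly logarithmic in the width. No other matching algorithm, same-model budget or grouping of features improves even the leading constant.

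Second, we locate the bottleneck in the unmerge matrix. The reachable depth is determined by how many merged features each row of this matrix may read. We find the threshold for every such number, from one to all of them.

We set up the problem in Sec. 3, describe two merges in Sec. 4, state our results in Sec. 5 and discuss them in Sec. 6. All proofs are in the appendix.

## 2 Related Work

**Merging by Matching.** Entezari et al. (2022) bound the interpolation error of permuted random networks with one hidden layer, and Stoica et al. (2024) refine that bound under redundancy. The closest result for deep networks is by Ferbach et al. (2024). They align random networks layer by layer, with each width exponential in the effective width before it, which gives a tower of exponentials in the depth. Their lower bound concerns one layer whose input dimension is held fixed. We measure every layer against the dimension of the data, and find that the threshold for zipping has exactly two exponentials.

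**Merging by Regression.** Least-squares refitting is used in merging (Jin et al., 2023; Nasery et al., 2025), and Morelli & Eckstein (2026) treat merging as generalized pruning of an ensemble. Keeping some neurons and regressing the others on them is due to the pruning literature (e.g., Suzuki et al., 2020; Chee et al., 2022). We do not claim that operation. Our contribution is to determine the depth it reaches and to prove that this depth is optimal.

**Signal Propagation.** Random networks can separate nearby inputs at an exponential rate (Poole et al., 2016), and batch normalization puts ReLU networks in this regime (Yang et al., 2019). Liang & Tran-Bach (2022) and Di Lillo et al. (2024) describe how the spectrum of the infinite-width kernel changes with depth. We use the same power-series view, but at finite width and at depths where the kernel's effective dimension exceeds the width. To our knowledge, no sharp depth threshold for merging was previously known.

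## 3 Background and Motivation

**Data.** Let $x\sim\mu$. Model $t\in\{A,B\}$ sees $x$ through a fixed map $z_0^t(x)$ into the unit sphere of $\mathbb R^d$, which we call its *stem*. The stems may be equal, or may read unrelated parts of the input. We assume that each is $m$-dimensional, for a fixed $m>0$. That is, for some $C_0\ge1$ and all $0<r\le1$:

- the support of $z_0^t(x)$ is covered by at most $C_0r^{-m}$ balls of radius $r$ centered in it;
- every ball of radius $r$ has probability at most $C_0r^m$.

A bounded density on a compact $m$-dimensional submanifold is one example.

**Models.** Each model has width $h$ and features

$$z_j^t=\phi(W_j^tz_{j-1}^t),\qquad \phi(u)=\frac{\sqrt{2\pi}\,\max(u,0)-1}{\sqrt{\pi-1}}.$$

This is a ReLU normalized to mean zero and variance one under a standard Gaussian (Arpit et al., 2016). All weights are independent, with law $N(0,1)$ in the first layer and $N(0,1/h)$ afterward. We write

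$$z_j=(z_j^A,z_j^B),\qquad W_j=\mathrm{diag}(W_j^A,W_j^B),\qquad \chi=\frac{\pi}{\pi-1},\qquad\kappa=\frac2{m\log\chi}.$$

The norm $|\cdot|$ is Euclidean on a stem and root-mean-square on hidden vectors. For a scalar or vector function, $\|f\|^2=\mathbb E_x|f(x)|^2$. Constants $C$ may depend on $m$ and $C_0$. Limits are taken as $h\to\infty$, and $o_P(1)$ tends to zero in probability over the weights.

**Partial Zips.** A *merge of depth $\ell$* has two parts. The trunk is any $\ell$-layer network of width at most $h$, with activation $\phi$, input $z_0$ and output $z_\ell^*$. The unmerge matrix $U\in\mathbb R^{2h\times h}$ passes features back to the unzipped layers. The *error* is

$$\|Uz_\ell^*-z_\ell\|^2. \tag{1}$$

If the next layer is random and independent of the merge, (1) is also the expected squared change in its pre-activations. For scale, $\|z_\ell\|^2=1+o_P(1)$, and keeping model A while discarding model B has error $\frac12+o_P(1)$.

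Let $\mathrm{Opt}_s(\ell)$ be the infimum of (1) over all merges whose $U$ has at most $s$ nonzero entries per row. The merge may depend on $\mu$ and on the weights in any way.

## 4 Two Ways to Zip

Both of our merges use the zip formula of Stoica et al. (2024):

$$W_j^*=M_jW_jU_{j-1},\qquad U_0=I. \tag{2}$$

They differ in the merge matrix $M_j$ and the unmerge matrix $U_j$. Neither uses labels or gradients.

**Why should there be a limit?** Each layer multiplies small squared distances by about $\chi$. A feature in layer $\ell$ therefore varies at scale $\chi^{-\ell/2}$, and has about $\chi^{\ell m/2}$ degrees of freedom on the data. A row of $U$ picks $s$ of the $h$ merged features, which is worth about $s\log h$ bits. Equating the two quantities suggests the depth $\kappa\log(s\log h)$. This is only a heuristic, since it ignores how errors grow through later layers and how a trunk can adapt to the weights.

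### 4.1 The Greedy Zip

View the $2h$ coordinates of $W_jz_{j-1}$ as points of $L^2(\mu)$. Repeatedly pair the two closest unmatched points, whichever models they come from, and break ties by index. Let $M_j$ average each pair and set $U_j=2M_j^T$.

This is ZipIt! with distance between pre-activations in place of correlation. Each row of $U_j$ has one nonzero entry.

### 4.2 The Least-Squares Zip

Fix $n\le h/2$. Let $M_j$ keep at most $n$ neurons of each model, chosen by the sampling procedure in Appendix C. Define $U_j$ by regressing each original feature on the kept neurons of its model, *as the merged trunk computes them*. Each row of $U_j$ has at most $n$ nonzero entries.

## 5 Results

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $1\le s\le h$ and $\ell\ge1$ depend on $h$, and put $\ell^*=\kappa\log(s\log h)$.*

*(a) If $\ell\le(1-\varepsilon)\ell^*$, then $\mathrm{Opt}_s(\ell)=o_P(1)$.*

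*(b) If $(1+\varepsilon)\ell^*\le\ell\le\log^2h$, then*

$$\mathrm{Opt}_s(\ell)\ge\frac{\pi-2}{4(\pi-1)}-o_P(1).$$

*If moreover $s\le h^{1-\Omega(1)}$, then $\mathrm{Opt}_s(\ell)=\frac12+o_P(1)$.*

The merges of Sec. 4 attain the threshold at the two ends of the range of $s$.

**Theorem 2.** *For large $h$ and $\ell\le\log^2h$, the greedy zip has expected error at most*

$$C\ell^2\chi^\ell\left(\frac{(\log\log h)^2}{\log h}\right)^{2/m}.$$

**Theorem 3.** *For large $n\le h/2$ and $\ell\le\log^2n$, the least-squares zip has expected error at most*

$$C\ell^2\chi^\ell\left(\frac{\log^2n}{n}\right)^{2/m}.$$

**Implications.** Table 1 summarizes the thresholds. They also apply to trained trunks, because the proof of Theorem 1(b) uses nothing about the trunk except that it outputs $h$ functions of $x$.

| Merge | Entries per row of $U$ | Depth limit |
|---|---|---|
| Across models only, independent stems (Sec. 6) | $1$ | $0$ |
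| Greedy zip | $1$ | $\kappa\log\log h$ |
| Best grouping, any trunk | $1$ | $\kappa\log\log h$ |
| Best sparse unmerge, any trunk | $s$ | $\kappa\log(s\log h)$ |
| Least-squares zip | $h/2$ | $\kappa\log h$ |
| Best linear unmerge, any trunk | $h$ | $\kappa\log h$ |

**Table 1: Depth Limits,** up to a factor $1+o(1)$.

## 6 Analysis

**Merging *within* Models.** The greedy zip needs no relation between the two tasks. Permutations do.

**Proposition 4.** *Suppose the two stems are independent under $\mu$. There is $\delta>0$ such that, for $1\le\ell\le\log^2h$, every zip that only pairs features across models has error at least $\delta-o_P(1)$.*

**Matching Algorithm.** Optimal matching, correlation matching, repeated matching and K-means all assign each feature to one group, so they all have $s=1$. By Theorems 1 and 2, none of them improves the leading constant of greedy matching. Resetting normalization statistics in the trunk does not help either.

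**Model Scale.** For matching, the threshold at depth $\ell$ lies at width $\exp(\chi^{(1+o(1))\ell m/2})$. For regression it lies at $\chi^{(1+o(1))\ell m/2}$. Allowing just $\log h$ entries per row of $U$ already doubles the depth limit.

**Trained Weights.** The guarantee for the greedy zip does not need randomness.

**Proposition 5.** *Consider two networks with arbitrary weights and biases and a fixed Lipschitz activation $\phi$. Suppose that $\mathrm{Lip}(\phi)\,|W_j^tv|\le\Lambda|v|$ for all $j,t,v$, where $\Lambda\ge1$. Suppose also that all pre-activations on the support of the data lie in $[-\log h,\log h]$. Then the bound of Theorem 2 holds deterministically, with $\Lambda^2$ in place of $\chi$.*

**Limitations.** Our lower bounds are for random weights, and training may create structure that allows deeper zips. The results are asymptotic with $m$ fixed and use exact statistics of $\mu$, so they do not predict layer counts for a particular ResNet. Finally, (1) asks for the features to be restored. A merge tuned to one particular head could need less.

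## 7 Conclusion

We determine how many layers of two random networks can be merged into a trunk of the original width. Greedy matching is already optimal among matchings, but it stops exponentially short of what is possible. Changing the unmerge matrix closes this gap without any training.

---

## A Signal Propagation at Finite Width

In this section we fix one model and view its features as functions of the stem value $y$.

### A.1 Background

For all real $u,v$,

$$(\phi(u)-\phi(v))^2+(\phi(-u)-\phi(-v))^2\le2\chi(u-v)^2, \tag{3}$$

with equality when $uv\ge0$. Since the weights are symmetric, fixed vectors $v,v'$ satisfy

$$\mathbb E|\phi(W_jv)-\phi(W_jv')|^2\le\chi|v-v'|^2. \tag{4}$$

Let $Q_r$ send $y$ to its nearest center in the $r$-cover of Sec. 3. Iterating (4) gives

$$\mathbb E\|z_j-z_j\circ Q_r\|^2\le\chi^jr^2. \tag{5}$$

For standard Gaussians $g,g'$ with correlation $c$, the formula of Cho & Saul (2009) and the Hermite expansion give

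$$k(c):=\mathbb E\phi(g)\phi(g')=\frac{\sqrt{1-c^2}+(\pi-\arccos c)c-1}{\pi-1}=\sum_{n\ge1}a_nc^n.$$

Here $a_n\ge0$, $\sum a_n=1$, $\sum na_n=\chi$, $a_1=\chi/2$ and $a_2>0$. Hence $k$ is $\chi$-Lipschitz and $|k(c)/c|<1$ on $[-1,1)$. We set $\tilde k(c)=k(c)-a_1c$, which satisfies $|\tilde k'(c)|\le\chi|c|$.

### A.2 Tracking Two Inputs

Fix $y\ne y'$. Let $q_j=|z_j(y)|^2$, $q_j'=|z_j(y')|^2$ and $D_j=|z_j(y)-z_j(y')|^2$. Let $c_j$ be the cosine between $z_j(y)$ and $z_j(y')$. Put $\xi=h^{-1/2}\log^2h$ and $\omega=\xi\log^2h$.

Condition on the earlier layers and suppose $q_{j-1},q'_{j-1}\le2$. Each of $q_j$, $q_j'$ and $D_j/D_{j-1}$ is then an average of $h$ i.i.d. variables of bounded subexponential norm. By Bernstein's inequality, each lies within $\xi$ of its conditional mean, except with probability $e^{-\Omega(\log^4h)}$. Let $\mathcal G$ be the event that all three do so for every $j\le\log^2h$.

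The conditional mean of $q_j$ is $q_{j-1}+(\sqrt{q_{j-1}}-1)^2/(\pi-1)$. Since $4\omega^2\le\xi$ for large $h$, induction gives $|q_j-1|\le2j\xi$ up to the first failure, and likewise for $q_j'$. Thus $\mathbb P(\mathcal G^c)\le e^{-\Omega(\log^4h)}$, and on $\mathcal G$,

$$q_j,\,q_j'=1+O(\omega),\qquad c_j=k(c_{j-1})+O(\omega). \tag{6}$$

The bound $|\phi(u)|\le1+2|u|$ gives $\mathbb Eq_j^4\le C^j$. Using Cauchy–Schwarz on $\mathcal G^c$, we obtain, uniformly in $y$ and $j\le\log^2h$,

$$\mathbb E(q_j-1)^2=o(1). \tag{7}$$

**Lemma 6.** *Fix $\varepsilon>0$. Suppose $R\to\infty$, $R\le4h$ and $(1+\varepsilon)\kappa\log R\le\ell\le\log^2h$. There is $\gamma=\gamma(\varepsilon,m)>0$ such that, for every fixed $T\ge0$ and large $h$,*

$$\mathbb P(|c_{\ell-T}|>R^{-\gamma})\le R^{-1-\gamma}.$$

*The probability is over the weights and two independent inputs.*

**Proof.** Put $r=R^{-(1+\varepsilon/4)/m}$. Except with probability $O(R^{-1-\varepsilon/4})$, we have $D_0\ge r^2$ and $\mathcal G$ holds. We work on this event.

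Let $u,v$ be the pre-activations of one neuron of layer $j$ at the two inputs, and let $\theta=\arccos c_{j-1}$. Conditionally on earlier layers, $\mathbb P(uv<0)=\theta/\pi$ and $\mathbb E(u-v)^4=3D_{j-1}^2$. By the equality case of (3) and Cauchy–Schwarz, the conditional mean of $D_j$ is at least

$$\chi D_{j-1}\left(1-\sqrt{3\theta/\pi}\right).$$

So for each $\chi'\in(1,\chi)$ there is $\delta>0$ such that $D_j\ge\chi'D_{j-1}$ whenever $c_{j-1}>1-\delta$. But $D_j\le8$ always. Taking $\chi'$ close enough to $\chi$, the cosine must enter $I=[-1,1-\delta]$ within $(1+\varepsilon/2)\kappa\log R+O(1)$ layers.

On $I$ we have $|k(c)|\le b|c|$ for some $b<1$. By (6), the cosine stays in $I$, and $i$ layers later its absolute value is at most $b^i+O(\omega)$. At least $(\varepsilon/2)\kappa\log R-T-O(1)$ layers remain, and $\omega\le R^{-1/3}$. The claim follows. ∎

### A.3 The Spectrum Flattens

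For a symmetric kernel $K$, viewed as an operator on $L^2(\mu)$, let $\tau_R(K)$ be the supremum of $\mathrm{tr}(PK)$ over orthogonal projections $P$ of rank at most $R$. This functional is subadditive and satisfies $\tau_R(K)\le(R\,\mathbb E_{x,x'}K^2)^{1/2}$. If $K$ is positive semidefinite, it is the sum of the top $R$ eigenvalues.

**Lemma 7.** *Under the hypotheses of Lemma 6:*

*(i) if $R\le h^{1-\Omega(1)}$, then $\mathbb E\,\tau_R(c_{\ell-1})\to0$;*

*(ii) if $R=4h$, then $\mathbb E\,\tau_R(\tilde k(c_{\ell-1}))\to0$.*

**Proof.** Let $\psi$ be the identity in (i) and $\tilde k$ in (ii). Fix $T$ and write $c=c_{\ell-1-T}$. With $k^{\circ T}$ the $T$-fold composition, expand $\psi(k^{\circ T}(c))=\sum b_nc^n$. Here $b_n\ge0$ and $\sum b_n\le1$. Set $n_0=\lceil1/\gamma\rceil$ and split

$$\psi(c_{\ell-1})=\sum_{n<n_0}b_nc^n+\sum_{n\ge n_0}b_nc^n+\Delta.$$

The first kernel is positive semidefinite, with trace at most $2^{n_0}k^{\circ T}(1/2)$.

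The second is at most $|c|^{n_0}$ in absolute value. By Lemma 6, its expected square is at most $R^{-2}+R^{-1-\gamma}=o(1/R)$.

For the third, (6) gives $|c_{\ell-1}-k^{\circ T}(c)|\le C_T\omega$ on $\mathcal G$, and $|\Delta|\le2$ always. In case (i), this already gives $\mathbb E\Delta^2=o(1/R)$. In case (ii), the bound on $\tilde k'$ gives $|\Delta|\le C_T\omega(|c_{\ell-1}|+\omega)$ on $\mathcal G$. Since $R\omega^2=4\log^8h$, Lemma 6 again gives $\mathbb E\Delta^2=o(1/R)$.

Therefore $\limsup\mathbb E\,\tau_R(\psi(c_{\ell-1}))\le2^{n_0}k^{\circ T}(1/2)$. As $n_0$ does not depend on $T$, the right side tends to zero as $T\to\infty$. ∎

## B Theorem 2 Proof

We use a packing bound for greedy matching, in the spirit of Avis et al. (1988).

**Lemma 8.** *Match points $u_1,\dots,u_{2h}$ of a Hilbert space greedily, and let $d_i$ be the distance from $u_i$ to its partner. If $\bar u_1,\dots,\bar u_{2h}$ take at most $J$ distinct values, then*

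$$\tfrac14\sum_id_i^2\le\sum_i\|u_i-\bar u_i\|^2+J\max_i\|u_i\|^2.$$

**Proof.** Within each class of equal $\bar u_i$, order the indices by the time at which they are matched. If $i'$ comes directly after $i$, then both were available when $i$ was matched. Hence

$$d_i\le\|u_i-u_{i'}\|\le\|u_i-\bar u_i\|+\|u_{i'}-\bar u_{i'}\|.$$

For the last index of each class, use $d_i\le2\max_{i'}\|u_{i'}\|$. Now square and sum. ∎

**One layer.** Let $r=((\log\log h)^2/\log h)^{1/m}$ and $u=W_jz_{j-1}$. Obtain $\bar u_i$ by rounding $u_i\circ Q_r$ to the nearest multiple of $r$ in $[-1/r,1/r]$, using the cover of the model that contains neuron $i$. The number of possible results is

$$J\le2(3/r^2)^{C_0r^{-m}}=h^{o(1)}.$$

Rounding changes a number $v$ by at most $r(1+v^2)$. By (7), pre-activations have bounded fourth moments. Together with (5), this gives $\mathbb E\|u_i-\bar u_i\|^2\le C\chi^jr^2$. The fourth moments also give $\mathbb E\max_i\|u_i\|^2\le C\sqrt h$.

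The matrix $P_j=U_jM_j$ is the orthogonal projection that averages each pair. Lemma 8 yields

$$\mathbb E\|(I-P_j)u\|^2\le C\chi^jr^2+h^{-1/2+o(1)}\le C'\chi^jr^2. \tag{8}$$

**Many layers.** Let $\hat z_j=U_jz_j^*$ and $e_j^2=\mathbb E\|\hat z_j-z_j\|^2$, so $e_0=0$. Since $U_j$ only copies coordinates, $\hat z_j=\phi(P_jW_j\hat z_{j-1})$. Thus

$$\hat z_j-z_j=\big[\phi(P_jW_j\hat z_{j-1})-\phi(P_jW_jz_{j-1})\big]+\big[\phi(P_ju)-\phi(u)\big].$$

The matching depends on $W_j$, but it does not change when $W_j$ is replaced by $-W_j$. Also, $W_j$ is independent of $z_{j-1}$ and $\hat z_{j-1}$. So (3) bounds the expected squared norm of the first bracket by

$$\chi\,\mathbb E\|P_jW_j(\hat z_{j-1}-z_{j-1})\|^2\le\chi e_{j-1}^2.$$

The second bracket is controlled by (8). Hence $e_j\le\sqrt\chi\,e_{j-1}+C\chi^{j/2}r$, which gives $e_\ell\le C\ell\chi^{\ell/2}r$. ∎

## C Theorem 3 Proof

Losing a constant factor in each layer would change the constant $\kappa$. We therefore need a selection step that amplifies existing errors by only $1+o(1)$. We obtain it from the leverage-score argument of Drineas et al. (2008).

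**Lemma 9.** *Let $\bar f_1,\dots,\bar f_h$ span a subspace of dimension at most $N$ in a Hilbert space, and let $\tilde f_1,\dots,\tilde f_h$ be arbitrary. If $n\ge8N\log(4N)$, there is a set $S$ of at most $n$ indices with*

$$\sum_i\mathrm{dist}^2\big(\bar f_i,\ \mathrm{span}\{\tilde f_a:a\in S\}\big)\le\left(1+\frac{16N}n\right)\sum_i\|\tilde f_i-\bar f_i\|^2.$$

**Proof.** Let $\bar F$ and $\tilde F$ be the operators with these columns. We may assume $\bar F\ne0$. Let the columns of $V\in\mathbb R^{h\times\rho}$, with $\rho\le N$, be an orthonormal basis of $(\ker\bar F)^\perp$. Set

$$\Delta=\tilde F-\bar F,\qquad\Delta_\perp=\Delta(I-VV^T)=\tilde F(I-VV^T).$$

Draw $n$ independent indices with probabilities $p_i=(VV^T)_{ii}/\rho$. Let $\Sigma$ be the average of $e_ie_i^T/p_i$ over the draws, where $e_i$ is a standard basis vector.

The matrix $V^T\Sigma V$ has mean $I$ and is a sum of independent positive semidefinite terms of norm $\rho/n$. By the matrix Chernoff bound (Tropp, 2012), its least eigenvalue is below $1/2$ with probability at most $\rho e^{-n/(8\rho)}\le1/4$.

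Since $\Delta_\perp V=0$, the operator $\Delta_\perp\Sigma V$ is an average of independent centered terms. This gives $\mathbb E\|\Delta_\perp\Sigma V\|_F^2\le(\rho/n)\|\Delta_\perp\|_F^2$. By Markov's inequality, with probability at least $1/2$ we have both $V^T\Sigma V\succeq I/2$ and $\|\Delta_\perp\Sigma V\|_F\le2\sqrt{N/n}\,\|\Delta_\perp\|_F$.

Take such a draw. Then

$$\tilde F\Sigma V(V^T\Sigma V)^{-1}V^T-\bar F=\Delta VV^T+\Delta_\perp\Sigma V(V^T\Sigma V)^{-1}V^T.$$

The columns of the first operator lie in the span of the sampled $\tilde f_a$. By Cauchy–Schwarz, the right side has Frobenius norm at most

$$\|\Delta V\|_F+4\sqrt{N/n}\,\|\Delta_\perp\|_F\le\sqrt{1+16N/n}\,\|\Delta\|_F.\qquad∎$$

**Proof of the theorem.** Treat each model separately. Put $N=\lfloor n/\log^2n\rfloor$ and $r=(C_0/N)^{1/m}$. Given the reconstruction $\hat z_{j-1}$, apply Lemma 9 to the coordinates of

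$$\bar z_j=z_j\circ Q_r\qquad\text{and}\qquad\tilde z_j=\phi(W_j\hat z_{j-1}),$$

and let $M_j$ select $S$. The trunk (2) computes exactly the selected coordinates of $\tilde z_j$. Regressing $z_j$ on them gives

$$\|\hat z_j-z_j\|\le\|z_j-\bar z_j\|+\sqrt{1+16N/n}\,\|\tilde z_j-\bar z_j\|.$$

With $e_j$ as in Appendix B, (4) and (5) imply

$$e_j\le\sqrt{1+16N/n}\,\left(\sqrt\chi\,e_{j-1}+2\chi^{j/2}r\right).$$

Since $\ell N/n\le1$, we conclude that $e_\ell\le C\ell\chi^{\ell/2}r$. ∎

## D Theorem 1(a) Proof

Passing to subsequences, we may treat three ranges of $s$ separately.

If $s\le(\log h)^\varepsilon$, then $\ell\le(1-\varepsilon^2)\kappa\log\log h$, and the bound of Theorem 2 tends to zero. If $s\ge(\log h)^{1/\varepsilon}$, then $\ell\le(1-\varepsilon^2)\kappa\log s$, and the bound of Theorem 3 with $n=\lfloor s/2\rfloor$ tends to zero.

In the remaining range, the factors $s$ and $\log h$ both matter. We adapt the tensor-power method of Barvinok (2012) to functions with detail at infinitely many scales.

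**Lemma 10.** *Let $E_0,E_1,\dots$ be subspaces of a Hilbert space with $\dim E_b\le N2^{bm}$. Let $\mathcal F$ be a finite set of vectors of the form*

$$f=\sum_bf^{(b)},\qquad f^{(b)}\in E_b,\qquad\sum_b2^{b/2}\|f^{(b)}\|\le1.$$

*For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$ and $m$, with the following property. For any integer $1\le p\le N$, put $L=\sqrt{C_\eta N/p}$. Then some $S\subseteq\mathcal F$ has $|S|\le L^{2p}$, and every $f\in\mathcal F$ is within $\eta$ of $L\,\mathrm{conv}(\{0\}\cup S\cup-S)$.*

**Proof.** Put $\theta=\eta^p$ and choose an integer $T$ with $2^{-T/2}\le\eta/2$. Expand $f^{\otimes p}$ into the terms $f^{(b_1)}\otimes\dots\otimes f^{(b_p)}$. Those with $\sum_ab_a>Tp$ have total norm at most $2^{-Tp/2}\le\theta/2$.

Fix a basis of each $E_b$ and give its vectors level $b$. The sum of the remaining terms is symmetric. It therefore lies in the span $H$ of the symmetrized products of $p$ basis vectors with total level at most $Tp$. We count these multisets by their generating function. With $\alpha=p/(2N)$ and $\beta=2^{-m-1}$,

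$$\dim H\le\alpha^{-p}\beta^{-Tp}\prod_b(1-\alpha\beta^b)^{-\dim E_b}\le\alpha^{-p}\beta^{-Tp}e^{2p}=:D.$$

Write $F=f^{\otimes p}$ and $K_S=\theta^2I+\sum_{g\in S}g^{\otimes p}(g^{\otimes p})^T$. Starting from $S=\emptyset$, add $f$ to $S$ whenever $\langle F,K_S^{-1}F\rangle>1$. Each addition at least doubles $\det(\theta^{-2}K_S)$.

Every $F$ has norm at most $1$ and is within $\theta/2$ of $H$. After $n$ additions, Fischer's determinant inequality for the splitting $H\oplus H^\perp$ gives

$$2^n\le\det(\theta^{-2}K_S)\le\left(1+\frac n{D\theta^2}\right)^De^{n/4}.$$

Thus $n\le CD(1+p\log(1/\eta))\le L^{2p}$, for a suitable $C_\eta$.

When the process stops, $\langle Y,F\rangle^2\le\langle Y,K_SY\rangle$ for all $Y$ and all $f\in\mathcal F$. Taking $Y=v^{\otimes p}$ and then $2p$-th roots gives

$$|\langle v,f\rangle|\le\eta\|v\|+L\max_{g\in S\cup\{0\}}|\langle v,g\rangle|\qquad\text{for all }v.$$

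The claim follows from the separation theorem. ∎

**The remaining range.** Suppose $(\log h)^\varepsilon<s<(\log h)^{1/\varepsilon}$, so that $\ell=O(\log\log h)$. Fix $\eta\in(0,1)$ and treat each model separately. Set

$$N=2C_0(s\log h)^{1-\varepsilon},\qquad p=\lfloor(\log h)^{1-\varepsilon}\rfloor,\qquad r_b=\chi^{-\ell/2}2^{-b}.$$

For each feature $f_i$ of layer $\ell$, let $f_i^{(0)}=f_i\circ Q_{r_0}$ and $f_i^{(b)}=f_i\circ Q_{r_b}-f_i\circ Q_{r_{b-1}}$. Because $\chi^{\ell m/2}\le(s\log h)^{1-\varepsilon}$, the functions of level $b$ lie in a common space of dimension at most $N2^{bm}$. By (5) and (7), the numbers

$$\lambda_i=1+\sum_b2^{b/2}\|f_i^{(b)}\|$$

satisfy $\mathbb E\lambda_i^2\le C$.

Apply Lemma 10 to the functions $f_i/\lambda_i$. We get $L^2=O(s^{1-\varepsilon})$ and $|S|\le h^{o(1)}\le h/2$. By Maurey's argument (average $s$ independent draws from a convex combination), each $f_i/\lambda_i$ is within $\eta+L/\sqrt s$ of a combination of at most $s$ elements of $S$. Its coefficients have absolute sum at most $L$.

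Build the first $\ell-1$ layers by Theorem 3 with $n=\lfloor h/2\rfloor$. Their expected error is at most $h^{-2/m+o(1)}$. In layer $\ell$, keep the neurons in $S$. These compute $\tilde f_i=\phi(W_\ell\hat z_{\ell-1})_i$ in place of $f_i$.

Let $\Delta=\max_i\|\tilde f_i-f_i\|$. Gaussian concentration and a union bound give

$$\mathbb E\Delta^2\le C\log h\cdot\mathbb E\|\hat z_{\ell-1}-z_{\ell-1}\|^2,$$

so $L\Delta=o_P(1)$. Using the same coefficients, we recover each $f_i$ from $s$ merged features to within $\lambda_i(\eta+L/\sqrt s+L\Delta)$. The error is thus at most $(\eta+o_P(1))^2$ times the average of the $\lambda_i^2$. Since $\eta$ is arbitrary, $\mathrm{Opt}_s(\ell)=o_P(1)$. ∎

## E Theorem 1(b) Proof

Let $v^t(x)\in\mathbb R^h$ be the Euclidean unit vector in the direction of $z^t_{\ell-1}(x)$. For a neuron $i$ of model $t$, let $G_i$ be $\sqrt h$ times its row of $W^t_\ell$, and put $Y_i=\phi(G_i\cdot v^t)$. By (4) and (7), $\mathbb E\|Y-z_\ell\|^2=o(1)$. It is therefore enough to bound the error of approximating $Y$.

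Below, $\mathbb E_G$ is the expectation over the standard Gaussian vectors $G_i$ with the earlier layers fixed, and $|\cdot|_2$ is the Euclidean norm.

### E.1 Sparse Unmerge Matrices

**Lemma 11.** *The orthogonal projections onto column spaces of $2h\times h$ matrices with at most $s$ nonzero entries per row have a $(2/h)$-net, in operator norm, of size at most $\exp(Chs\log h)$.*

**Proof.** We use the following form of Warren's theorem (Warren, 1968; Pollack & Roy, 1993). Any $J$ real polynomials of degree at most $D$ in $n\le J$ variables take at most $(CDJ/n)^n$ sign patterns in $\{-,0,+\}^J$.

After deleting columns, we may assume that $U$ has full column rank. There are at most $(h+1)h^{2hs}$ choices of this rank and of $s$ allowed positions in each row. Fix one choice.

Each entry of $P=U(U^TU)^{-1}U^T$ is a ratio of polynomials of degree at most $2h$ in at most $2hs$ variables. The denominator $\det(U^TU)$ is positive. Comparing every entry with every multiple of $h^{-2}$ in $[-1,1]$ therefore amounts to fixing the signs of $O(h^4)$ such polynomials.

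There are at most $\exp(Chs\log h)$ outcomes. Two projections with the same outcome differ by at most $h^{-2}$ in each entry, and so by at most $2/h$ in operator norm. ∎

Suppose now that $s\le h^{1-\Omega(1)}$. Put $R=\lceil s\log h\rceil$ and $\tau=\max_t\tau_R(c^t_{\ell-1})$. Lemma 7(i), applied with $\varepsilon/2$, gives $\mathbb E\tau\to0$.

The matrix $\mathbb E_x\,v^t(v^t)^T$ has the same nonzero eigenvalues as the kernel $c^t_{\ell-1}$. Let $\bar v^t$ be $v^t$ with its top $R$ principal directions removed. Then

$$\mathbb E_x|v^t-\bar v^t|_2^2\le\tau,\qquad\mathbb E_x\,\bar v^t(\bar v^t)^T\preceq\frac\tau RI. \tag{9}$$

Let $\bar Y_i=\phi(G_i\cdot\bar v^t)$. We have $\mathbb E_G\|Y-\bar Y\|^2\le\chi\tau$, and hence $\|\bar Y\|=1+o_P(1)$.

Fix a projection $P$ of rank at most $h$. At each $x$, the $\bar Y_i(x)$ are independent. Their variances are $|\bar v^t|_2^2\le1$, and their means are $(|\bar v^t|_2-1)/\sqrt{\pi-1}$. By the first part of (9),

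$$\mathbb E_G\|P\bar Y\|^2\le\frac{\mathrm{tr}\,P}{2h}+\tau\le\frac12+\tau.$$

By the second part, $\|P\bar Y\|$ is a $\sqrt{\chi\tau/(hR)}$-Lipschitz function of $(G_i)_i$. Gaussian concentration over the net of Lemma 11 now gives

$$\mathbb E_G\max_P\|P\bar Y\|\le\sqrt{\tfrac12+\tau}+C\sqrt{\frac{\tau\,hs\log h}{hR}}\le\sqrt{\tfrac12}+C'\sqrt\tau.$$

Let $P_U$ project onto the column space of $U$. Simultaneously for every admissible $U$ and every function $z^*$,

$$\|Uz^*-\bar Y\|^2\ge\|\bar Y\|^2-\|P_U\bar Y\|^2\ge\tfrac12-o_P(1).$$

Keeping only model A attains $\frac12+o_P(1)$. Hence $\mathrm{Opt}_s(\ell)=\frac12+o_P(1)$.

### E.2 Dense Unmerge Matrices

By E.1, we may assume $s>h^{1-\varepsilon/3}$. Then $\ell\ge(1+\varepsilon/4)\kappa\log(4h)$ for large $h$. Let $K^t=\tilde k(c^t_{\ell-1})$ and $\tau=\max_t\tau_{4h}(K^t)$. Lemma 7(ii) gives $\mathbb E\tau\to0$.

As in nonlinear random matrix theory (Pennington & Worah, 2017), we split off the linear part of the activation and write $\phi(u)=\sqrt{a_1}\,u+\zeta(u)$. Given the earlier layers, the functions $\zeta_i=\zeta(G_i\cdot v^t)$ are independent and centered. Their covariance operator is $K^t$, which has trace $1-a_1$.

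Let $V\subset L^2(\mu)$ be spanned by the $2h$ coordinates of $v^A$ and $v^B$, together with the top $h$ eigenfunctions of each of $K^A$ and $K^B$. Then $\dim V\le4h$. Let $\Pi$ project onto $V^\perp$, so that $\Pi Y_i=\Pi\zeta_i$. We show that the Gram matrix $H$ of these $2h$ functions is close to $(1-a_1)I$.

*Off the diagonal.* Each $\Pi K^t\Pi$ has trace at most $1$ and operator norm at most $\tau/h$. By independence, $\mathbb E_GH_{ii'}^2\le\tau/h$ for $i\ne i'$. The off-diagonal part of $H$ thus has expected squared Frobenius norm at most $4h\tau$. Its nuclear norm is at most $\sqrt{2h}$ times its Frobenius norm, and so is $o_P(h)$.

*On the diagonal.* We have $H_{ii}\le\|\zeta_i\|^2$ and $\mathbb E_G(\|\zeta_i\|^2-H_{ii})\le\tau$. The variable $\|\zeta_i\|^2$ has mean $1-a_1$. By the Hermite expansion of $\zeta^2$, its variance is at most $C\,\mathbb E_{x,x'}|c^t_{\ell-1}|$, whose expectation tends to zero by Lemma 6. Hence $\sum_i|H_{ii}-(1-a_1)|=o_P(h)$.

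So $H-(1-a_1)I$ has nuclear norm $o_P(h)$, and the $h$ smallest eigenvalues of $H$ sum to $(1-a_1)h-o_P(h)$. By the Eckart–Young theorem, every subspace $\mathcal S\subset L^2(\mu)$ of dimension at most $h$ satisfies

$$\frac1{2h}\sum_i\mathrm{dist}^2(Y_i,\mathcal S)\ge\frac1{2h}\sum_i\mathrm{dist}^2(\Pi Y_i,\Pi\mathcal S)\ge\frac{1-a_1}2-o_P(1).$$

Take $\mathcal S$ to be the span of the trunk's outputs. Since $(1-a_1)/2=(\pi-2)/(4(\pi-1))$, the proof is complete. ∎

## F Proofs for Section 6

**Proposition 4.** A pair of features $f,f'$ from different models is restored as a single function $g$. Since $f$ and $f'$ are independent under $\mu$,

$$\|f-g\|^2+\|f'-g\|^2\ge\tfrac12\|f-f'\|^2\ge\tfrac12(\mathrm{Var}_\mu f+\mathrm{Var}_\mu f').$$

The error is therefore at least half the average variance of a feature. In each model, this average is $\frac12\mathbb E_{x,x'}D_\ell$.

By the bound on ball probabilities, there is $\delta'>0$ such that $c_0\le1-\delta'$ with probability at least $1/2$. As in Lemma 6, on $\mathcal G$ the cosine then stays at most $1-\delta'$, so $D_\ell\ge2\delta'-o(1)$. The pairs of inputs for which $\mathcal G$ fails have measure $o_P(1)$. The error is thus at least $\delta'/4-o_P(1)$. ∎

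**Proposition 5.** Follow Appendix B, but round to multiples of $r$ in $[-\log h,\log h]$. We still have $J=h^{o(1)}$. The pre-activation vector of layer $j$ is $C\Lambda^j$-Lipschitz in the stem, and $\max_i\|u_i\|\le\log h$. Lemma 8 then gives $\|(I-P_j)u\|\le C\Lambda^jr$.

The operator norm assumption replaces the symmetry argument, and yields

$$\|\hat z_j-z_j\|\le\Lambda\|\hat z_{j-1}-z_{j-1}\|+C\Lambda^jr.$$

Hence the error is at most $C\ell^2\Lambda^{2\ell}r^2$, where $C$ may also depend on $\mathrm{Lip}(\phi)$. ∎
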